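\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{defs}[theorem]{Definition}
\newtheorem{rem}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dist}{dist}

\title{A Sharp Product Lower Bound for Uniform Exact Sparse Representation Recovery in Least-Squares Demixing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We ask how many measurements are needed for Exact Sparse Representation Recovery (ESRR) in the demixing problem studied by Carioni and Del Grande, where a measure on the torus and a sparse vector of outliers are estimated by least squares with total variation and $\ell^1$ penalties. Suppose that ESRR is required at every signal with at most one source, of either sign, in each of $n$ disjoint arcs, and with at most $m$ arbitrary outliers. We prove that this takes at least $nm$ measurements for every choice of $C^2$ kernels, and we construct kernels for which $(1+o(1))nm$ suffice as $\min\{n,m\}\to\infty$. If each arc contains exactly one positive source, the optimal number is of order $n+m\sqrt n$. For all $\Delta$-separated signed sources it is of order $m/\Delta$, although $O(m+1/\Delta)$ well-chosen measurements give exact recovery in the noiseless constrained problem. The product bound depends on the Euclidean data fidelity: with suitable kernels and another Hilbert norm on the data, $O(1/\Delta+m/\sqrt\Delta)$ measurements give ESRR for $\Delta$-separated sources.
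\end{abstract}

\section{Introduction}

In \cite{CDG24}, Carioni and Del Grande apply their theory of sparse recovery \cite{CDG23} to a variant of the demixing model of \cite{FG16}. Given kernels $\varphi=(\varphi_1,\dots,\varphi_N)\in C^2(\T;\R^N)$ and a pair $u=(\mu,\zeta)$ in $X=M(\T)\times\R^N$, set
\[
Ku=\int_\T\varphi\,d\mu+\zeta,\qquad R(u)=\|\mu\|_{TV}+\|\zeta\|_1 .
\]
A signal $u_0$ is estimated from $y_0=Ku_0$, perturbed by noise $w$, by solving
\begin{equation}\label{P}
\min_{u\in X}\ \tfrac12\|Ku-y_0-w\|_2^2+\lambda R(u).\tag{$\mathcal P_\lambda(y_0+w)$}
\end{equation}
The noiseless counterpart of this problem is
\begin{equation}\label{Ph}
\min_{u\in X:\,Ku=y_0}R(u).\tag{$\mathcal P_h(y_0)$}
\end{equation}
We call the Dirac deltas of $\mu$ \emph{sources} and the non-zero entries of $\zeta$ \emph{outliers}; the latter form the spike component in \cite{CDG24}. Theorem 5.3 of \cite{CDG24} gives conditions on the minimal-norm dual certificate for \emph{Exact Sparse Representation Recovery} (ESRR). This means that, when $\lambda$ and $\|w\|_2/\lambda$ are small, the minimizer is unique, has one source near each true source and no others, and has exactly the true outlier positions. For $n$ sources and $m$ outliers, the only explicit restriction on $N$ in that theorem is the linear independence of $n+m$ vectors. One may therefore hope that well-chosen kernels give ESRR, wherever the outliers fall, with $N$ of order $n+m$.

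Earlier work does not rule this out. For Fourier kernels, Dirac combs make the problem ill-posed once $nm$ is of order $N$ \cite{DS89,FGTWZ18}, and the product $nm$ also governs the coherence-based guarantees of \cite{SKPB12}. That obstruction disappears for other kernels: Gaussian matrices give noiseless recovery with a constant fraction of outliers \cite{CT05,Li13}. For Fourier kernels it disappears, up to logarithms, when the outlier positions and all phases are random \cite{FGTWZ18}. The closest work on support recovery that we know is by Nguyen and Tran \cite{NT13}. For a fixed signal on a grid and a Gaussian design, they prove upper and lower bounds that are linear in $n+m$ up to logarithms. We know of no earlier lower bound of product type that holds for all kernels.

In this paper we prove such a bound. If ESRR holds at all signals with at most one signed source in each of $n$ disjoint arcs and at most $m$ outliers, then
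\[
N\geqslant nm
\]
(Theorem \ref{thm:main}). The arcs may be arbitrarily short, and no normalization, incoherence or rank condition is imposed on the kernels. The bound concerns the conclusion of \cite[Theorem 5.3]{CDG24}, so it cannot be avoided by weakening the hypotheses of that theorem. We then examine two settings. For prescribed arcs, the constant $1$ is optimal as $\min\{n,m\}\to\infty$, and the optimal order drops to $n+m\sqrt n$ if every arc contains a positive source (Section \ref{sec:arcs}). For $\Delta$-separated sources, the optimal order $m/\Delta$ is attained by repeating each of $O(1/\Delta)$ measurements $O(m)$ times. Far fewer measurements suffice for \ref{Ph}, and the product bound can be beaten by changing the norm of the data fidelity (Section \ref{sec:sep}).

\section{Uniform recovery in the demixing problem}

Throughout, $\T=\R/\mathbb Z$, $n,m\geqslant1$, $[N]=\{1,\dots,N\}$, and $C$ denotes absolute constants. For $S\subset[N]$, we write $E_S=\spn\{e_j:j\in S\}$, and $p_S$ is the restriction of $p\in\R^N$ to $S$.

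\subsection{Sparse signals}

A \emph{signal} is an element
\begin{equation}\label{eq:signal}
u_0=\Big(\sum_{i\in T}c_i\delta_{x_i},\ \zeta\Big)
\end{equation}
with $T$ finite, distinct points $x_i$, and $c_i\neq0$. We always write $s_i=\sign c_i$, $S=\supp\zeta$ and $\sigma=\sign\zeta_S$. An element of $X$ is \emph{$\varepsilon$-close} to $u_0$ if it has the form $(\sum_{i\in T}\tilde c_i\delta_{\tilde x_i},\tilde\zeta)$, where $\supp\tilde\zeta=S$ and all of $|\tilde c_i-c_i|$, $|\tilde x_i-x_i|$, $|\tilde\zeta_j-\zeta_j|$ are at most $\varepsilon$. The admissible parameters are
\[
N_{\alpha,\lambda_0}=\{(\lambda,w):0<\lambda\leqslant\lambda_0,\ \|w\|_2\leqslant\alpha\lambda\}.
\]

\begin{defs}[ESRR and total failure]
\emph{ESRR holds at $u_0$} if for every $\varepsilon>0$ there are $\alpha,\lambda_0>0$ such that, for all $(\lambda,w)\in N_{\alpha,\lambda_0}$, the minimizer of \ref{P} is unique and $\varepsilon$-close to $u_0$. \emph{Recovery fails totally at $u_0$} if there are $\varepsilon,\alpha,\lambda_0>0$ such that, for all $(\lambda,w)\in N_{\alpha,\lambda_0}$, no minimizer is $\varepsilon$-close to $u_0$.
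\end{defs}

Total failure excludes ESRR, and it applies in particular to $w=0$.

\subsection{Classes of signals}

Fix pairwise disjoint closed arcs $I_1,\dots,I_n\subsetneq\T$ of positive length, and let $0<\Delta\leqslant1/2$. We consider three classes of signals. In each of them, $\zeta$ is any vector with at most $m$ non-zero entries.
\begin{itemize}
\item $\mathcal U_{n,m}$: here $T\subset[n]$ and $x_i\in I_i$, with arbitrary signs.
\item $\mathcal U^+_{n,m}$: here $T=[n]$, $x_i\in I_i$ and $c_i>0$.
\item $\mathcal S_{\Delta,m}$: the sources have mutual distances at least $\Delta$, with arbitrary signs.
\end{itemize}
For a class $\mathcal C$, let $N_*(\mathcal C)$ be the least $N$ for which some $\varphi\in C^2(\T;\R^N)$ gives ESRR at every signal of $\mathcal C$. The values of $\alpha$ and $\lambda_0$ may depend on the signal.

\section{Dual certificates}

This section adapts the arguments of Duval and Peyr\'e \cite{DP15}, whose finite-dimensional form is due to Fuchs \cite{Fu04}. In Section \ref{sec:sep} we shall also use the fidelity $\frac12\ip{Mv}{v}$ in place of $\frac12\|v\|_2^2$, with $M$ symmetric and positive definite. Unless stated otherwise, $M=I$.

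\subsection{Optimality conditions}

For $p\in\R^N$ set $\eta_p(x)=\ip{p}{\varphi(x)}$. We call $p$ \emph{feasible} if $\|p\|_\infty\leqslant1$ and $\|\eta_p\|_\infty\leqslant1$. Feasible vectors form a compact, convex and symmetric set. A \emph{certificate} for $u$ is a feasible $p$ with $\ip{p}{Ku}=R(u)$. An element $u$ minimizes \ref{P} if and only if $M(y_0+w-Ku)/\lambda$ is a certificate for $u$. A feasible $p$ is a certificate for the signal \eqref{eq:signal} exactly when
\begin{equation}\label{eq:interp}
\eta_p(x_i)=s_i,\quad \eta_p'(x_i)=0\quad(i\in T),\qquad p_S=\sigma .
\end{equation}

Let $V_T=V_T(x)=\spn\{\varphi(x_i),\varphi'(x_i):i\in T\}$. An interior point $x$ of $I_1\times\dots\times I_n$ is \emph{regular} if $\dim(V_T+E_S)$ is constant near $x$ for all $T\subset[n]$ and $S\subset[N]$. Regular points exist. Indeed, these finitely many dimensions are bounded, integer-valued and lower semicontinuous, so any point maximizing their sum over the interior is regular.

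\begin{proposition}\label{prop:nec}
Let $x$ be regular and let $u_0$ be a signal with sources at $(x_i)_{i\in T}$. If recovery does not fail totally at $u_0$, then $u_0$ has a certificate in $V_T+E_S$.
\end{proposition}

\begin{proof}
By assumption there are $\lambda_\nu\to0$, $w_\nu=o(\lambda_\nu)$ and corresponding minimizers $u_\nu$ that are $(1/\nu)$-close to $u_0$. The vectors $p_\nu=(y_0+w_\nu-Ku_\nu)/\lambda_\nu$ are feasible, so a subsequence converges to a feasible $p$. Passing to the limit in the conditions \eqref{eq:interp} for $u_\nu$ shows that $p$ is a certificate for $u_0$.

Consider the map
\begin{equation}\label{eq:F}
F(\theta)=\sum_{i\in T}\tilde c_i\varphi(\tilde x_i)+\tilde\zeta,\qquad\theta=(\tilde c,\tilde x,\tilde\zeta)\in\R^T\times\T^T\times E_S,
\end{equation}
and let $\theta_0$ be the parameter of $u_0$. Near $\theta_0$, the range of $DF(\theta)$ is $V_T(\tilde x)+E_S$, which has constant dimension. By the constant rank theorem, $F$ maps a neighbourhood of $\theta_0$ onto an embedded $C^1$ submanifold with tangent space $V_T+E_S$ at $y_0$. For large $\nu$ this submanifold contains $Ku_\nu$. Moreover, $Ku_\nu-y_0=O(\lambda_\nu)$ because $p_\nu$ is bounded. Hence $\dist(Ku_\nu-y_0,V_T+E_S)=o(\lambda_\nu)$, and $p\in V_T+E_S$.
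\end{proof}

\subsection{Non-degeneracy}

We call $p$ \emph{non-degenerate} for $u_0$ if it satisfies \eqref{eq:interp} and
\begin{enumerate}
\item[a)] $|p_j|<1$ for $j\notin S$;
\item[b)] $|\eta_p|<1$ away from the sources, and $s_i\eta_p''(x_i)<0$ for $i\in T$.
\end{enumerate}
Let $\Gamma=\Gamma(x)$ be the matrix with columns $\varphi(x_i)$, $\varphi'(x_i)$ for $i\in T$ and $e_j$ for $j\in S$. Then \eqref{eq:interp} reads $\Gamma^\top p=(s,0,\sigma)$. If $\Gamma$ is injective, this system has a unique solution in $M(V_T+E_S)$, called the \emph{precertificate}. The next statement is a version of \cite[Theorem 5.3]{CDG24} with a stronger rank assumption and a general $M$.

\begin{proposition}\label{prop:suf}
Let $M$ be positive definite. If $\Gamma$ is injective and the precertificate $p_0$ is non-degenerate, then ESRR holds at $u_0$.
\end{proposition}

\begin{proof}
With $F$ as in \eqref{eq:F}, consider the $C^1$ equation
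\[
\Gamma(\tilde x)^\top M\big(F(\theta)-y_0-w\big)+\lambda(s,0,\sigma)=0 .
\]
Its derivative in $\theta$ at $(\theta,\lambda,w)=(\theta_0,0,0)$ is $\Gamma^\top M\Gamma$ times an invertible diagonal matrix. For small $\lambda$ and $\|w\|_2\leqslant\alpha\lambda$ with $\alpha\leqslant1$, the implicit function theorem gives a solution $\theta=\theta_0+O(\lambda)$.

Put $p=M(y_0+w-F(\theta))/\lambda$. This vector is bounded and satisfies $\Gamma(\tilde x)^\top p=(s,0,\sigma)$, so $\Gamma^\top p=(s,0,\sigma)+O(\lambda)$. By Taylor's formula, it lies within $O(\lambda+\alpha)$ of the range of $M\Gamma$. Therefore $p=p_0+O(\lambda+\alpha)$, and $\eta_p$ is close to $\eta_{p_0}$ in $C^2$.

For small $\lambda$ and $\alpha$, the function $s_i\eta_p$ is thus positive and strictly concave on a fixed neighbourhood of $x_i$, with maximum $1$ at $\tilde x_i$. Outside these neighbourhoods $|\eta_p|<1$, and $|p_j|<1$ for $j\notin S$. Hence $p$ is a non-degenerate certificate for the signal with parameter $\theta$, which is therefore a minimizer.

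By strict convexity of the fidelity, all minimizers have the same image under $K$, so $p$ certifies each of them. They are consequently supported on $\{\tilde x_i\}$ and $S$. Since $\Gamma(\tilde x)$ is injective, they coincide.
\end{proof}

\section{The product lower bound}

The proof rests on a decomposition. If a vector pairs to at most $1$ with the least-norm extensions of all sign patterns on $m$ coordinates, then, modulo the relevant subspace, it is the sum of a part controlled in $\ell^1$ and a part controlled in $\ell^\infty$. Hypothesis c) below is a form of Tropp's exact recovery condition \cite{Tr06}. We obtain the decomposition by following the Lasso path \cite{OPT00} until more than $m$ constraints are active.

\begin{proposition}\label{prop:split}
Let $V\subset\R^N$ be a subspace and $\Pi$ the orthogonal projection onto $V^\perp$. Let $a\in\R^N$ and $J\subset[N]$. Suppose that
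\begin{enumerate}
\item[a)] $V+E_J=\R^N$;
\item[b)] $a\notin V+E_S$ for every $S\subset J$ with $|S|\leqslant m$;
\item[c)] for every such $S$ and every $\sigma\in\{\pm1\}^S$, there is $q\in(V+E_S)\cap V^\perp$ with $q_S=\sigma$ and $\ip qa\leqslant1$.
\end{enumerate}
Then there are $\beta\in E_J$ and $\tau>0$ such that $r=\Pi(a-\beta)$ satisfies
\begin{equation}\label{eq:split}
\|r_J\|_\infty\leqslant\tau,\qquad\|\beta\|_1+m\tau\leqslant1 .
\end{equation}
\end{proposition}

\begin{proof}
For $\tau>0$, minimize $\frac12\|\Pi(a-\beta)\|_2^2+\tau\|\beta\|_1$ over $\beta\in E_J$. Minimizers exist, and they are characterized by
\begin{equation}\label{eq:kkt}
\|r_J\|_\infty\leqslant\tau,\qquad r_j=\tau\sign\beta_j\quad(j\in\supp\beta),\qquad\text{where } r=\Pi(a-\beta).
\end{equation}
Let $D=\{v\in V^\perp:\|v_J\|_\infty\leqslant1\}$. For $v\in\tau D$, condition \eqref{eq:kkt} gives $\ip{\Pi a-r}{v-r}=\ip{\beta}{v-r}\leqslant0$. Thus $r=\tau\operatorname{proj}_D(\Pi a/\tau)$. In particular, $r$ does not depend on the choice of minimizer and is continuous in $\tau$.

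Call $\tau$ \emph{sparse} if some minimizer has at most $m$ non-zero entries. Large values of $\tau$ are sparse, with $\beta=0$. For every sparse $\tau$, hypothesis b) gives
\[
\|r\|_2\geqslant\min_{S\subset J,\ |S|\leqslant m}\dist(a,V+E_S)>0 .
\]
By a), the set $D$ is bounded. Since $r\in\tau D$, the sparse values are bounded away from $0$. They also form a closed set, because minimizers satisfy $\tau\|\beta\|_1\leqslant\frac12\|a\|_2^2$ and limits of minimizers are minimizers.

Let $\tau$ be the smallest sparse value, let $\beta$ be a minimizer with at most $m$ non-zero entries, and put $J_0=\{j\in J:|r_j|=\tau\}$. By continuity of $r$, all minimizers for slightly smaller parameters are supported in $J_0$. Minimality of $\tau$ forces $|J_0|>m$. We can therefore choose $S$ with $\supp\beta\subset S\subset J_0$ and $|S|=m$.

Apply c) with $\sigma=r_S/\tau$, and write $q=\Pi z$ with $z\in E_S$. By \eqref{eq:kkt}, $\ip q\beta=\|\beta\|_1$. Since $r\in V^\perp$ and $r_S=\tau q_S$,
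\[
\ip qr=\ip zr=\tau\ip zq=\tau\|q\|_2^2\geqslant m\tau .
\]
Hence $1\geqslant\ip qa=\ip q\beta+\ip qr\geqslant\|\beta\|_1+m\tau$.
\end{proof}

\begin{theorem}[Product lower bound]\label{thm:main}
Let $\varphi\in C^2(\T;\R^N)$ with $N<nm$. Then there is $u_0\in\mathcal U_{n,m}$ such that recovery by \ref{P} fails totally at $u_0$, and at every signal with the same positions and signs of sources and outliers. In particular,
\[
N_*(\mathcal U_{n,m})\geqslant nm .
\]
\end{theorem}

\begin{proof}
Suppose that there is no such $u_0$, and fix a regular point $x$. Let $T\subset[n]$ and $|S|\leqslant m$. By Proposition \ref{prop:nec}, the system \eqref{eq:interp} has a feasible solution in $V_T+E_S$ for every sign vector $(s,\sigma)$.

A solution in $V_T+E_S$ is unique, because \eqref{eq:interp} prescribes its scalar products with a spanning set. Sign vectors span $\R^T\times\R^S$, so the solution exists for all real $(s,\sigma)$ and defines a linear map
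\[
p_{T,S}:\R^T\times\R^S\to V_T+E_S .
\]
By convexity, $p_{T,S}(s,\sigma)$ is feasible whenever $\|(s,\sigma)\|_\infty\leqslant1$.

For $l\in[n]$, let $p^l=p_{[n],\emptyset}(e_l)$. The vector $\sum_ls_lp^l$ is feasible for every choice of signs. Therefore
\begin{equation}\label{eq:budget}
\sum_{l=1}^n|p^l_j|\leqslant1\qquad\text{for every }j\in[N].
\end{equation}

We claim that $\|p^l\|_1\geqslant m$ for each $l$. Set $T=[n]\setminus\{l\}$, and apply Proposition \ref{prop:split} with $V=V_T$, $a=\varphi(x_l)$ and $J=[N]$. Hypothesis a) is trivial. Hypothesis b) holds because $p_{[n],S}(e_l,0)$ is orthogonal to $V+E_S$ and has scalar product $1$ with $a$. Hypothesis c) holds with the feasible vector $q=p_{T,S}(0,\sigma)$. We obtain $\beta$, $\tau$ and $r$ satisfying \eqref{eq:split}. Since $p^l\in V^\perp$ and $\|p^l\|_\infty\leqslant1$,
\[
\|\beta\|_1+m\tau\leqslant1=\ip{p^l}{a}=\ip{p^l}{\beta}+\ip{p^l}{r}\leqslant\|\beta\|_1+\tau\|p^l\|_1 .
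\]
As $\tau>0$, the claim follows. Summing \eqref{eq:budget} over $j$ gives $nm\leqslant\sum_l\|p^l\|_1\leqslant N$, a contradiction.
\end{proof}

\begin{rem}
A fixed weight in front of $\|\zeta\|_1$ does not help, since it can be absorbed by rescaling $\varphi$, $\mu$ and $\lambda$. The proof also covers the extended Lasso of \cite{NT13}, for any $N\times n$ design matrix and a fixed ratio of the two penalties. In that case $V_T$ is spanned by the columns indexed by $T$, and the map $F$ is linear. There is no conflict with \cite{NT13}, where the signal is fixed before the matrix is drawn.
\end{rem}

\section{Sources in prescribed arcs}\label{sec:arcs}

We now show that the constant in Theorem \ref{thm:main} is asymptotically optimal, and we determine what is gained when all sources are present and positive. For an $N\times N$ matrix $Q$, set
\[
[Q]_m=\max_{i}\ \max_{|S|\leqslant m}\ \sum_{j\in S}|Q_{ij}| .
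\]
We shall use the following observation. Suppose that $p=\bar p+z-Qz$, where $z\in E_S$, $|S|\leqslant m$ and $p_S\in\{\pm1\}^S$. Then
\begin{equation}\label{eq:obs}
[Q]_m\leqslant\tfrac15\ \text{ and }\ \|\bar p\|_\infty\leqslant\tfrac12
\quad\Longrightarrow\quad
\|z\|_\infty\leqslant2\ \text{ and }\ |p_j|\leqslant\tfrac9{10}\ \text{ for }j\notin S .
\end{equation}
Indeed, the coordinates in $S$ give $\|z\|_\infty\leqslant\frac32+\frac15\|z\|_\infty$, and the others give $|p_j|\leqslant\frac12+\frac15\|z\|_\infty$.

We also need a classical consequence of the existence of Kerdock codes \cite{CS73,CCKS97}. If $k=4^t$ with $t\geqslant1$, then $\R^k$ has $k/2+1$ orthonormal bases such that any two vectors from different bases have scalar product $\pm k^{-1/2}$.

\begin{proposition}\label{prop:frames}
There are matrices $W\in\R^{N\times k}$ with orthonormal columns and the following properties.
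\begin{enumerate}
\item[a)] If $k=4^t\geqslant4$ and $N$ is any positive multiple of $k$, one can take all entries equal to $\pm N^{-1/2}$ and
\[
[WW^\top]_m\leqslant\frac2k+\frac{k+m\sqrt k}{N}.
\]
\item[b)] For every $k\geqslant1$, one can take $N\leqslant C(k+m\sqrt k)$ and $[WW^\top]_m\leqslant1/6$.
\end{enumerate}
\end{proposition}

\begin{proof}
a) In the coordinates of one of the bases, the others are the rows of $k/2$ orthogonal matrices with entries $\pm k^{-1/2}$. Stack $d=N/k$ of these matrices, using them cyclically, and divide by $\sqrt d$. In each row of $WW^\top$, at most $2d/k+1$ entries come from copies of the same basis vector, and they equal $1/d$. All other entries have modulus at most $1/(d\sqrt k)=\sqrt k/N$.

b) For $k=4^t\geqslant64$, use a) with the least multiple $N$ of $k$ such that $N\geqslant16(k+m\sqrt k)$. For $k=1$, use a constant column of length $6m$. A general $k$ is a sum of at most $63$ ones and at most three copies of each $4^t$ with $64\leqslant4^t\leqslant k$. Take the corresponding block-diagonal matrix and sum the geometric series for the number of rows.
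\end{proof}

The kernels are built as follows. Let $a_1,b_1,\dots,a_n,b_n$ be distinct columns of such a matrix $W$. Choose disjoint open arcs $I_i'\supset I_i$, each with an arclength coordinate $t=t(x)\in(0,1)$. Choose smooth functions $0\leqslant\chi_i\leqslant1$, compactly supported in $I_i'$ and equal to $1$ on $I_i$. For $L>0$ and $0<\rho<1$, define
\begin{equation}\label{eq:kern}
\varphi(x)=L\chi_i(x)\big(\cos(\rho t)\,a_i+\sin(\rho t)\,b_i\big)\quad\text{on }I_i',\qquad\varphi=0\quad\text{elsewhere}.
\end{equation}
For a signal in $\mathcal U_{n,m}$, the vectors $\varphi(x_i)$ and $\varphi'(x_i)$ are non-zero and pairwise orthogonal, and $V_T=\spn\{a_i,b_i:i\in T\}$. Let $P$ be the orthogonal projection onto $V_T$. If $V_T\cap E_S=\{0\}$, then $\Gamma$ is injective and the precertificate has the form
\begin{equation}\label{eq:pre}
p=\bar p+z-Pz,\qquad\bar p=L^{-2}\sum_{i\in T}s_i\varphi(x_i),\qquad z\in E_S .
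\end{equation}
For $i\in T$ and $x\in I_i'$ we have $\varphi(x)\in V_T$, so
\[
\eta_p(x)=s_i\chi_i(x)\cos\big(\rho\,(t(x)-t(x_i))\big).
\]
This function has modulus less than $1$ for $x\neq x_i$, and $s_i\eta_p''(x_i)=-\rho^2$. To apply Proposition \ref{prop:suf}, it remains to check that $|p_j|<1$ for $j\notin S$ and that $|\eta_p|<1$ on $I_l'$ for $l\notin T$.

\begin{theorem}[Optimality of the constant]\label{thm:sharp}
As $\min\{n,m\}\to\infty$, uniformly in the choice of the arcs,
\[
N_*(\mathcal U_{n,m})=(1+o(1))\,nm .
\]
\end{theorem}

\begin{proof}
The lower bound is Theorem \ref{thm:main}. For the upper bound, put $\delta=1/n+8/m+\sqrt{8/n}$. This tends to $0$, so we may assume $\delta<1$. Let $k$ be the power of $4$ with $2n\leqslant k<8n$, and let $N$ be the least multiple of $k$ for which
\begin{equation}\label{eq:gamma}
\gamma:=\sqrt{\frac{nm}{N}}<\frac{1-\sqrt\delta}{1+\sqrt\delta}.
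\end{equation}
Then $nm\leqslant N\leqslant(1+o(1))nm$. The matrix of Proposition \ref{prop:frames}\,a) satisfies $[WW^\top]_m\leqslant\delta$. Use the kernels \eqref{eq:kern} with $L=\sqrt{n/m}$. Since $\|\varphi(x)\|_\infty\leqslant(1+\rho)L/\sqrt N$, we have
\[
\|\varphi(x)\|_\infty\leqslant(1+\rho)\frac{\gamma}{m},\qquad\|\bar p\|_\infty\leqslant(1+\rho)\gamma,\qquad\|\bar p\|_2\leqslant\sqrt m .
\]

The spectral norm of a symmetric matrix is at most its largest absolute row sum. Hence, for every $v\in E_S$,
\[
\|Pv\|_2\leqslant\|W^\top v\|_2\leqslant\sqrt\delta\,\|v\|_2 .
\]
In particular, $V_T\cap E_S=\{0\}$. Taking the scalar product of \eqref{eq:pre} with $z$ gives
\[
(1-\delta)\|z\|_2^2\leqslant\ip{\sigma}{z_S}-\ip{\bar p}{Pz}\leqslant\sqrt m\,(1+\sqrt\delta)\|z\|_2 ,
\]
so $\|z\|_2\leqslant\sqrt m/(1-\sqrt\delta)$. The diagonal entries of $P$ are at most $2n/N$. Thus, for $j\notin S$,
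\[
|p_j|\leqslant\|\bar p\|_\infty+\sqrt{2n/N}\,\|Pz\|_2\leqslant\gamma\Big(1+\rho+\frac{\sqrt{2\delta}}{1-\sqrt\delta}\Big).
\]
If $l\notin T$ and $x\in I_l'$, then $\varphi(x)\perp V_T$, and therefore
\[
|\eta_p(x)|=|\ip{z}{\varphi(x)}|\leqslant\sqrt m\,\|z\|_2\,\|\varphi(x)\|_\infty\leqslant\frac{(1+\rho)\gamma}{1-\sqrt\delta}.
\]
By \eqref{eq:gamma}, both bounds are less than $1$ for a sufficiently small $\rho$ that does not depend on the signal. Proposition \ref{prop:suf} concludes the proof.
\end{proof}

The proof of Theorem \ref{thm:main} uses that a source may be absent or change sign. When neither can happen, the cost is lower, but it is still not linear in $n+m$. The square root in the next result has the same origin as in the Welch bound \cite{We74} and in the limits on verifiable recovery conditions in \cite{JN11}.

\begin{theorem}[Positive sources in all arcs]\label{thm:pos}
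For all $n,m\geqslant1$,
\[
\max\big\{2n,\ m\sqrt{n/6}\big\}\leqslant N_*(\mathcal U^+_{n,m})\leqslant C\,(n+m\sqrt n).
\]
\end{theorem}

\begin{proof}
For the upper bound, use \eqref{eq:kern} with $L=2\sqrt n$, $\rho=1/2$, and the matrix of Proposition \ref{prop:frames}\,b) for $k=2n$. Here $T=[n]$, so $P=WW^\top$ and $[P]_m\leqslant1/6$. This implies $V_T\cap E_S=\{0\}$. Since $\|\bar p\|_2=1/2$, ESRR follows from \eqref{eq:obs} and Proposition \ref{prop:suf}.

For the lower bound, assume ESRR on $\mathcal U^+_{n,m}$. Fix a regular point and put $V=V_{[n]}$. The operator $K$ is injective on this class, since each signal is the weak* limit of the unique minimizers for its own noiseless data. For $S=\emptyset$, the map \eqref{eq:F} is thus locally injective and of constant rank, so it is an immersion. Hence $\dim V=2n\leqslant N$. This settles the case $m=1$, and we now assume $m\geqslant2$.

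Let $|S|\leqslant m$. Apply Proposition \ref{prop:nec} with the outlier signs $\sigma$ and $-\sigma$, and take half the difference of the two certificates. As in the proof of Theorem \ref{thm:main}, this yields a linear map
\[
q^S:\R^S\to(V+E_S)\cap V^\perp,\qquad q^S(\sigma)_S=\sigma,\qquad\|q^S(\sigma)\|_\infty\leqslant\|\sigma\|_\infty .
\]
No such map exists for $S=[N]$, because $V\ne\{0\}$. Therefore $N>m$. Let $h_j\in[0,1]$ be the squared norm of the projection of $e_j$ onto $V$, so that $\sum_jh_j=2n$.

Take $A\subset[N]$ with $1\leqslant|A|\leqslant m/2$ and $h_l>0$ for all $l\in A$. Put $J=[N]\setminus A$ and $p^l=q^A(e_l)$. We claim that
\begin{equation}\label{eq:lev}
\|p^l_J\|_1\geqslant h_l\,m/2\qquad(l\in A).
\end{equation}
Apply Proposition \ref{prop:split} to the subspace $V+E_{A\setminus\{l\}}$, the vector $a=e_l$ and the set $J$, with $m-|A|$ in place of $m$. Hypothesis a) holds because $h_l>0$. The vector $q^{A\cup S}(e_l)$ proves b), and $q^{(A\setminus\{l\})\cup S}(0,\sigma)$ proves c). In the notation of that proposition,
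\[
\ip{p^l}{r}=1-\ip{p^l}{\beta}\geqslant1-\|\beta\|_1\geqslant m\tau/2 .
\]
The vector $p^l$ is a multiple of $\Pi e_l$ and $p^l_l=1$, so $\Pi e_l=p^l/\|p^l\|_2^2$. Consequently
\[
\|p^l\|_2^{-2}=\|\Pi e_l\|_2^2\leqslant1-h_l,
\]
with equality if $A=\{l\}$. It follows that $r_l=\ip{\Pi e_l}{r}\leqslant(1-h_l)\ip{p^l}{r}$. Since $p^l$ vanishes on $A\setminus\{l\}$,
\[
h_l\ip{p^l}{r}\leqslant\ip{p^l}{r}-r_l\leqslant\tau\|p^l_J\|_1 .
\]
This proves \eqref{eq:lev}.

We use \eqref{eq:lev} in two ways. First, let $0<h_l\leqslant1/2$ and $A=\{l\}$. Then $\|p^l_J\|_2^2=h_l/(1-h_l)\leqslant2h_l$, and the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:low}
h_l\leqslant8N/m^2 .
\end{equation}
Second, let $A\subset H:=\{l:h_l>1/2\}$ with $|A|\leqslant m/2$. The norm bound on $q^A$ gives $\sum_{l\in A}|p^l_j|\leqslant1$ for all $j$. Summing \eqref{eq:lev} over $l$, we obtain
\begin{equation}\label{eq:high}
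|A|\,m/4\leqslant N .
\end{equation}

If $|H|>m/2$, choose $|A|=\lfloor m/2\rfloor\geqslant m/3$ in \eqref{eq:high}. Then $N\geqslant m^2/12$, and together with $N\geqslant2n$ this gives $N^2\geqslant nm^2/6$. Otherwise, choose $A=H$. By \eqref{eq:low}, \eqref{eq:high} and $N>m$,
\[
2n=\sum_jh_j\leqslant\frac{4N}{m}+\frac{8N^2}{m^2}\leqslant\frac{12N^2}{m^2},
\]
which again gives $N^2\geqslant nm^2/6$.
\end{proof}

\section{Separated sources}\label{sec:sep}

Finally, we let the sources lie anywhere on $\T$, subject to a minimum separation $\Delta$. Let $B$ be the centred cubic B-spline. It is non-negative, of class $C^2$, supported in $[-2,2]$, and satisfies
\[
\sum_{\nu\in\mathbb Z}B(t-\nu)=1,\qquad\sum_{\nu\in\mathbb Z}\nu B(t-\nu)=t .
\]
Put $k=\lceil8/\Delta\rceil\geqslant16$. Let $\psi(x)\in\R^k$ be the vector with entries $\sum_{j\in\mathbb Z}B(kx-\nu-kj)$, $\nu\in\mathbb Z/k\mathbb Z$, divided by its Euclidean norm.

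\begin{proposition}\label{prop:spline}
There is an absolute constant $\kappa\in(0,1)$ with the following property. Let the points $x_i$ be $\Delta$-separated, let $s_i=\pm1$, and put $g=\sum_is_i\psi(x_i)$.
\begin{enumerate}
\item[a)] The vectors $\psi(x_i)$, $\psi'(x_i)$ are non-zero and pairwise orthogonal. Moreover, $\|g\|_\infty\leqslant1$ and $\|g\|_2\leqslant\sqrt k$.
\item[b)] If $\xi$ is orthogonal to all these vectors and $\|\xi\|_2\leqslant\kappa$, then $\eta=\ip{g+\xi}{\psi}$ satisfies $\eta(x_i)=s_i$ and $s_i\eta''(x_i)<0$, and $|\eta|<1$ elsewhere.
\end{enumerate}
\end{proposition}

\begin{proof}
We use the variable $t=kx$, in which the sources $t_i$ are at least $8$ apart. Before normalization, the vector has at most four non-zero entries, and their sum is $1$. Its norm is therefore at least $1/2$, and $\|\psi''\|_2\leqslant C_1$ for an absolute constant $C_1$.

Let $|t-t'|\leqslant4$. Only indices with $|\nu-t|<6$ contribute to $\psi(t)$ and $\psi(t')$, and they are distinct modulo $k$. The two spline identities give
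\[
(t'-t)\sum_\nu\psi_\nu(t')=\sum_\nu(\nu-t)\big(\psi_\nu(t')-\psi_\nu(t)\big).
\]
Since $\sum_\nu\psi_\nu(t')\geqslant1$, we get $|t'-t|\leqslant C\|\psi(t')-\psi(t)\|_2$. Thus $\psi'\neq0$, and for an absolute constant $c_1>0$,
\[
0\leqslant\ip{\psi(t)}{\psi(t')}\leqslant1-c_1|t-t'|^2\qquad(|t-t'|\leqslant4).
\]
If $t$ and $t'$ are at distance at least $4$, the supports of $\psi(t),\psi'(t)$ are disjoint from those of $\psi(t'),\psi'(t')$. Together with $\|\psi\|_2\equiv1$, this proves a).

Take $\kappa=\min\{1/2,\,c_1/C_1\}$. By Taylor's formula, $|\ip{\xi}{\psi(t)}|\leqslant\frac12c_1|t-t_i|^2$. Hence
\[
-\kappa\leqslant s_i\eta(t)\leqslant1-\tfrac12c_1|t-t_i|^2\qquad(|t-t_i|\leqslant4),
\]
with $s_i\eta(t_i)=1$. At distance more than $4$ from all sources, $|\eta|\leqslant\kappa$. This proves b).
\end{proof}

\begin{theorem}\label{thm:sep}
Let $0<\Delta\leqslant1/2$ and $m\geqslant1$.
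\begin{enumerate}
\item[a)] For the Euclidean fidelity, $\dfrac{m}{2\Delta}\leqslant N_*(\mathcal S_{\Delta,m})\leqslant C\,\dfrac m\Delta$.
\item[b)] There are $N\leqslant C(1/\Delta+m/\sqrt\Delta)$, kernels $\varphi\in C^2(\T;\R^N)$ and a positive definite matrix $M$ such that, for the fidelity $\frac12\ip{Mv}{v}$, ESRR holds at every signal of $\mathcal S_{\Delta,m}$.
\item[c)] There are $N\leqslant C(1/\Delta+m)$ and kernels $\varphi\in C^2(\T;\R^N)$ such that every signal of $\mathcal S_{\Delta,m}$ has a non-degenerate certificate and is the unique solution of \ref{Ph}.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $n=\lceil1/\Delta\rceil-1\geqslant1/(2\Delta)$. Since $n\Delta<1$, there are $n$ arcs of positive length at mutual distance at least $\Delta$. For these arcs $\mathcal U_{n,m}\subset\mathcal S_{\Delta,m}$, so Theorem \ref{thm:main} gives the lower bound in a).

All three constructions have the form $\varphi=LW\psi$, where $L>0$ and $W\in\R^{N\times k}$ has orthonormal columns. Fix a signal in $\mathcal S_{\Delta,m}$. Let $g$ be as in Proposition \ref{prop:spline}, and let $P$ now denote the orthogonal projection of $\R^k$ onto the span of the $\psi(x_i)$ and $\psi'(x_i)$.

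For a) and b), let $0<\omega\leqslant1$ and set
\[
M=I-(1-\omega)WW^\top,\qquad Q=WW^\top-\omega W(I-P)W^\top .
\]
Suppose that $[Q]_m\leqslant1/5$. As $Q$ fixes $V_T$ pointwise, we have $V_T\cap E_S=\{0\}$, so $\Gamma$ is injective. Write the precertificate as $p=M(Wf+z)$, with $f=Pf$ and $z\in E_S$. The conditions at the sources say that $PW^\top p=g/L$. The form of $M$ gives
\[
(I-P)W^\top p=\omega(I-P)W^\top z,\qquad(I-WW^\top)p=(I-WW^\top)z .
\]
Therefore
\[
p=Wg/L+z-Qz,\qquad\eta_p=\ip{g+\xi}{\psi},\qquad\xi=L\omega(I-P)W^\top z .
\]
By \eqref{eq:obs} and Propositions \ref{prop:spline} and \ref{prop:suf}, ESRR holds provided that
\begin{equation}\label{eq:three}
[Q]_m\leqslant\tfrac15,\qquad\|Wg\|_\infty\leqslant\tfrac L2,\qquad L\omega\|W^\top v\|_2\leqslant\kappa\ \text{ for all }v\in E_S\text{ with }\|v\|_\infty\leqslant2 .
\end{equation}

For a), take $\omega=1$, so that $M=I$ and $Q=WPW^\top$. Let $d=\lceil5m/\kappa\rceil$ and $L=2/\sqrt d$, and let $W$ consist of $d$ stacked copies of $I_k/\sqrt d$. The entries of $Q$ have modulus at most $1/d$, and $\|Wg\|_\infty\leqslant1/\sqrt d$. Moreover, $L\|W^\top v\|_2\leqslant2\|v\|_1/d\leqslant4m/d$. Hence \eqref{eq:three} holds with $N=dk\leqslant Cm/\Delta$.

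For b), take $W$ from Proposition \ref{prop:frames}\,b), together with
\[
L=2\sqrt k,\qquad\omega=\min\Big\{\frac1{30m},\ \frac{\kappa}{4\sqrt{km}}\Big\}.
\]
The entries of the projection $W(I-P)W^\top$ have modulus at most $1$, so $[Q]_m\leqslant\frac16+m\omega\leqslant\frac15$. Also $\|Wg\|_\infty\leqslant\|g\|_2\leqslant\sqrt k$ and $\|W^\top v\|_2\leqslant2\sqrt m$. Hence \eqref{eq:three} holds again.

For c), we follow the idea of $\ell^1$ error correction \cite{CT05}. By Kashin's theorem \cite{Ka77}, there is an absolute constant $C_0$ such that every $\R^N$ has a subspace of dimension $\lfloor N/2\rfloor$ on which $\|v\|_2\leqslant C_0N^{-1/2}\|v\|_1$. Take $N=\max\{2k,\lceil16C_0^2m\rceil\}$ and $L=4\sqrt k$, and let the range of $W$ lie in this subspace.

For $v=Wf$ we have $\|v_S\|_1\leqslant\sqrt m\,\|v\|_2\leqslant\frac14\|v\|_1$. In particular, $v_{S^c}$ determines $v$. Since $\|f\|_2\leqslant\|v\|_1$,
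\[
\big|\ip gf/L-\ip{\sigma}{v_S}\big|\leqslant\tfrac12\|v\|_1\leqslant\tfrac23\|v_{S^c}\|_1 .
\]
By the Hahn--Banach theorem, this linear functional of $v_{S^c}$ is represented by a vector $p_{S^c}$ with $\|p_{S^c}\|_\infty\leqslant2/3$. Setting $p_S=\sigma$, we get $W^\top p=g/L$, that is, $\eta_p=\ip g\psi$. By Proposition \ref{prop:spline}, $p$ is a non-degenerate certificate.

It follows that the signal solves \ref{Ph} and that every solution is supported on $\{x_i\}$ and $S$. The vectors $\varphi(x_i)$ and $e_j$, $j\in S$, are linearly independent, because the range of $W$ meets $E_S$ only at $0$. The solution is therefore unique.
\end{proof}

\begin{rem}
When $m$ and $1/\Delta$ are both large, the kernels in c) give every signal of $\mathcal S_{\Delta,m}$ a non-degenerate certificate, and yet by Theorem \ref{thm:main} recovery fails totally at some of these signals. The minimal-norm certificate in \cite[Theorem 5.3]{CDG24} therefore cannot be replaced by an arbitrary one. By a), no choice of kernels closes the resulting gap in the number of measurements, which is a factor of order at least $\min\{m,1/\Delta\}$.

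Part b) is in the spirit of preconditioning for the Lasso \cite{JR15}. It shows that Theorem \ref{thm:main} does not extend to all Hilbert norms on the data. We do not know whether the order $1/\Delta+m/\sqrt\Delta$ is optimal among all such norms.
\end{rem}

\end{document}
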